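\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\TR}{Tr}
\DeclareMathOperator{\DIAG}{diag}
\DeclareMathOperator{\ROW}{row}
\newcommand{\Norm}[2]{\|#1\|_{#2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\db}[1]{\bar{\mathbf{#1}}}
\newcommand{\dg}[1]{\bar{\boldsymbol{#1}}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\huge Linear Quadratic Deep Structured Teams on a Finite Horizon:
A Short Proof by Feature Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The agents of a linear quadratic deep structured team interact through a few weighted averages of their states and actions. Arabneydi and Aghdam showed that a finite-horizon risk-sensitive cost is minimized by a strategy that is affine in the local state and the shared averages, with gains given by low-dimensional Riccati equations. We give a short, self-contained proof of their theorem. The weights are completed to an orthonormal basis, which makes the dynamics, the cost and the noise covariance block diagonal at the same time. One completion of squares then identifies the optimal strategy. It applies to every competing control, because a finite cost already forces the associated stochastic exponential to be a martingale. No Hamilton--Jacobi--Bellman equation, product ansatz or calculation of noise correlations is needed. We keep the original setting of independent Brownian noises, orthonormal weights and arbitrarily correlated initial states. The coefficients are bounded and measurable, the cost is convex with uniformly positive control weights, and the original definiteness condition on the risk parameter is relaxed to semi-definiteness. A sign misprint in the terminal conditions of the tracking terms is corrected.
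\end{abstract}

\begin{IEEEkeywords}
Team theory, large-scale systems, risk-sensitive control, Riccati equation, completion of squares.
\end{IEEEkeywords}

\section{Introduction}

In many large networks, a decision maker feels the rest of the population only through a few aggregate quantities, such as the total load of a grid or the total output of a supply chain. One would like a controller for such a network to exchange nothing but these aggregates, and to be computed from equations whose size does not grow with the population.

Arabneydi and Aghdam~\cite{AA} showed that this can be achieved without loss of optimality for \emph{deep structured teams} with linear dynamics and an exponential-of-quadratic cost. Their main result, \cite[Theorem~1]{AA}, expresses the optimal strategy through one local Riccati equation for each sub-population and one global Riccati equation. It extends both the single-agent solution of Jacobson~\cite{Jacobson} and the risk-neutral theory of mean-field teams~\cite{AM}. The proof subtracts the weighted averages from each local state, a step called a gauge transformation, and solves the resulting Hamilton--Jacobi--Bellman (HJB) equation with a product ansatz. The transformation also underlies later work on these teams~\cite{AA2}, and we know of no other proof of the theorem in its full generality.

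The proof given here combines two ideas with a long history. The first is an orthogonal change of coordinates across agents. The closest precedent is the work of Madjidian and Mirkin~\cite{MM}, who use such a change to split a quadratic coordination problem with one weighted average. Related spectral decompositions for quadratic costs are due to Gao and Mahajan~\cite{GM} and Gao and Caines~\cite{GC}. Patel and Chapman~\cite{PC} extract a mean-field solution from a centralized one by matrix algebra, for a variance-type risk in discrete time, and they suggest that exponential costs could be treated similarly. The second idea is the direct method of Duncan and Pasik-Duncan~\cite{DP,Duncan}, which solves the single-agent problem by a completion of squares and a Radon--Nikodym derivative. Chen and Huang~\cite{CH} complete the square in this way for the representative agent of a graphon game. Liu, Firoozi and Breton~\cite{LFB} verify the required martingale property along the optimal feedback, and reach the other controls through convexity and G\^ateaux derivatives. We obtain that property directly, for every control of finite cost, from one pathwise estimate and Novikov's criterion.

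Section~\ref{sec:problem} recalls the model and compares the two proofs. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:example} uses a scalar example to show that a sign in~\cite{AA} has to be changed, and Section~\ref{sec:conclusion} concludes. The results of~\cite{AA} on partial sharing and on the infinite horizon are not treated.

\subsection*{Notation}
We write $\N_k=\{1,\ldots,k\}$ and $a^+=\max(a,0)$, and $|\cdot|$ is the Euclidean norm. As in~\cite{AA}, $\Norm{x}{Q}$ stands for $x\tp Qx$, with no square root; here $Q$ may be any symmetric matrix. The operator $\DIAG$ forms a block diagonal matrix, $\ROW$ stacks matrices vertically, $\mathbf I_k$ is the identity matrix of size $k$, and $\otimes$ is the Kronecker product. The order $\succeq$ is the positive semi-definite order, and $\mathbf 1(\cdot)$ is an indicator. Ordinary differential equations hold almost everywhere and have absolutely continuous solutions.

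\section{Problem Formulation}\label{sec:problem}

There are $S$ sub-populations, and sub-population $s\in\N_S$ has $n(s)$ agents and $f(s)$ features. Its agent $i$ has a state $x^i_t\in\mathbb R^{d^s_x}$, an action $u^i_t\in\mathbb R^{d^s_u}$, a deterministic reference $r^i_t\in\mathbb R^{d^s_x}$, and real influence factors $\alpha^{i,j}(s)$, which satisfy
\begin{equation}\label{eq:ortho}
\frac1{n(s)}\sum_{i=1}^{n(s)}\alpha^{i,j}(s)\alpha^{i,j'}(s)=\mathbf 1(j=j')
\end{equation}
for $j,j'\in\N_{f(s)}$. For any family of vectors $y^i$ indexed by the agents, put
\begin{equation}\label{eq:bar}
\bar y^j(s):=\frac1{n(s)}\sum_{i=1}^{n(s)}\alpha^{i,j}(s)y^i,
\qquad
\Delta y^i:=y^i-\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\bar y^j(s),
\end{equation}
and let $\db y$ be the stack of the $\bar y^j(s)$, $s\in\N_S$, $j\in\N_{f(s)}$, in the lexicographic order of $(s,j)$. The vectors $\db x_t$ and $\db u_t$ are the \emph{deep state} and the \emph{deep action}.

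On the horizon $[0,T]$, agent $i$ of sub-population $s$ evolves according to
\begin{equation}\label{eq:dyn}
dx^i_t=\Big(A_t(s)x^i_t+B_t(s)u^i_t+\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\big(\bar A^j_t(s)\db x_t+\bar B^j_t(s)\db u_t\big)\Big)dt+C_t(s)\,dw^i_t
\end{equation}
and incurs the cost
\begin{align}
J^i_T={}&\Norm{x^i_T-r^i_T}{Q_T(s)}+\Norm{\db x_T}{\bar Q_T(s)}\nonumber\\
&+\int_0^T\Big(\Norm{x^i_t-r^i_t}{Q_t(s)}+\Norm{u^i_t}{R_t(s)}+\Norm{\db x_t}{\bar Q_t(s)}+\Norm{\db u_t}{\bar R_t(s)}\Big)dt,\label{eq:cost}
\end{align}
where the weight matrices are symmetric. The $w^i$ are independent standard Brownian motions, and $\Sigma^w_t(s):=C_t(s)C_t(s)\tp$. The initial states are square integrable and independent of the noises; their joint law is otherwise arbitrary. Given weights $\mu(s)>0$, the cost of the team is
\begin{equation}\label{eq:team}
\bar J_T:=\sum_{s=1}^S\frac{\mu(s)}{n(s)}\sum_{i=1}^{n(s)}J^i_T .
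\end{equation}
Regularity in time is left implicit in~\cite{AA}. Throughout this paper, all coefficients and references are deterministic, bounded and measurable, and positive definiteness of a control weight is understood uniformly in $t$. Both conventions hold automatically for continuous deterministic data.

\subsection{Information structure}
Let $\mathcal F_t$ be the augmented filtration generated by all initial states and noises. A control is \emph{admissible} if it is $\mathcal F_t$-progressively measurable and $\E\int_0^T|u^i_t|^2dt<\infty$ for every agent. Admissible controls may therefore use centralized information. A strategy with \emph{deep-state sharing} (DSS) is a collection of measurable laws
\begin{equation}
u^i_t=g^i_t(x^i_t,\db x_t)\tag{DSS}
\end{equation}
that generates an admissible control.

\subsection{Problem statement}
Fix a risk parameter $\lambda>0$, and let
\begin{equation}\label{eq:risk}
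\tilde J_T:=\frac1\lambda\log\E\big[e^{\lambda\bar J_T}\big]\in(-\infty,\infty].
\end{equation}

\begin{Problem}\label{prob}
Minimize $\tilde J_T$ over all DSS strategies.
\end{Problem}

\subsection{Main challenges and contributions}
The first challenge is that the noise covariance enters a risk-sensitive Riccati equation, so it is not enough to decouple the drift and the cost. The gauge transformation describes $n(s)$ states by the $n(s)+f(s)$ vectors $\Delta x^i_t$ and $\bar x^j_t(s)$. These are linearly dependent, and the noises $\Delta w^i_t$ are correlated. The proof in~\cite{AA} therefore computes their covariances, writes an HJB equation with all mixed second derivatives, and shows that the unwanted terms cancel for a product ansatz \cite[Lemmas~1--4]{AA}. It then takes the single-agent solution as known.

The second challenge lies in that single-agent solution. Completing the square produces a stochastic exponential, whose mean is a priori only at most one. This gives an upper bound on the cost of the proposed strategy, whereas its competitors require a lower bound.

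We deal with the two challenges as follows.
\begin{enumerate}
\item We add $n(s)-f(s)$ artificial features and use only weighted averages as coordinates (Lemma~\ref{lem:complete}). The noises remain independent, so there are no terms to cancel. If the single-agent solution is granted, as it is in~\cite{AA}, this lemma and a substitution are the entire proof.
\item We also prove the single-agent solution, over all admissible controls (Lemma~\ref{lem:square}). The cost controls the energy of the action, and hence the size of the state, so the stochastic exponential has mean one whenever the cost is finite.
\end{enumerate}

\section{Main Results with Deep-State Sharing}\label{sec:main}

The following matrices describe the population as a whole. Block diagonal matrices run over $s\in\N_S$, and stacks run over $s\in\N_S$ and $j\in\N_{f(s)}$:
\begin{align*}
\db A_t&:=\DIAG\big(\mathbf I_{f(s)}\otimes A_t(s)\big)+\ROW\big(\bar A^j_t(s)\big),&
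\mathbf D_t&:=\DIAG\big(\mu(s)\mathbf I_{f(s)}\otimes Q_t(s)\big),\\
\db B_t&:=\DIAG\big(\mathbf I_{f(s)}\otimes B_t(s)\big)+\ROW\big(\bar B^j_t(s)\big),&
\db Q_t&:=\mathbf D_t+\textstyle\sum_s\mu(s)\bar Q_t(s),\\
\db R_t&:=\DIAG\big(\mu(s)\mathbf I_{f(s)}\otimes R_t(s)\big)+\textstyle\sum_s\mu(s)\bar R_t(s),&
\dg\Sigma^w_t&:=\DIAG\big(\tfrac1{n(s)}\mathbf I_{f(s)}\otimes\Sigma^w_t(s)\big).
\end{align*}
We also abbreviate
\[
\Gamma_t(s):=B_t(s)R_t(s)^{-1}B_t(s)\tp-2\lambda\frac{\mu(s)}{n(s)}\Sigma^w_t(s),
\qquad
\dg\Gamma_t:=\db B_t\db R_t^{-1}\db B_t\tp-2\lambda\dg\Sigma^w_t .
\]

\begin{Assumption}\label{ass}
For all $t\in[0,T]$ and $s\in\N_S$:
\begin{itemize}
\item[(a)] $Q_t(s)\succeq0$ and $\db Q_t\succeq0$, while $R_t(s)$ and $\db R_t$ are positive definite;
\item[(b)] $\Gamma_t(s)\succeq0$ and $\dg\Gamma_t\succeq0$.
\end{itemize}
\end{Assumption}

\begin{Remark}
This is \cite[Assumption~1]{AA}, except that the matrices in (b) are required there to be positive definite. The individual weights $\bar Q_t(s)$ and $\bar R_t(s)$ may be indefinite, so the cost need not be non-negative.
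\end{Remark}

\subsection{Feature completion}

\begin{Definition}[Standard system]
A standard system with data $(A,B,\Sigma,Q,R,q)$ has dynamics and cost
\begin{equation}\label{eq:standard}
dx_t=(A_tx_t+B_tu_t)dt+C_t\,dw_t,
\qquad
J=\ell_T(x_T)+\int_0^T\big(\ell_t(x_t)+\Norm{u_t}{R_t}\big)dt,
\end{equation}
where $C_tC_t\tp=\Sigma_t$ and $\ell_t(x):=\Norm{x}{Q_t}-2q_t\tp x$. Here $w$ is a standard $\mathcal F_t$-Brownian motion, and $x_0$ is $\mathcal F_0$-measurable and square integrable.
\end{Definition}

By Gram--Schmidt, choose further factors $\alpha^{i,j}(s)$, $f(s)<j\le n(s)$, so that~\eqref{eq:ortho} holds for all $j,j'\in\N_{n(s)}$. Define $\bar y^j(s)$ by~\eqref{eq:bar} for the new indices as well. The symbols $\db y$ and $\Delta y^i$ keep their meaning. The square matrix $(\alpha^{i,j}(s)/\sqrt{n(s)})_{i,j}$ is orthogonal, so for every symmetric matrix $M$,
\begin{equation}\label{eq:parseval}
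y^i=\sum_{j=1}^{n(s)}\alpha^{i,j}(s)\bar y^j(s),\qquad
\Delta y^i=\sum_{j>f(s)}\alpha^{i,j}(s)\bar y^j(s),\qquad
\frac1{n(s)}\sum_{i=1}^{n(s)}\Norm{y^i}{M}=\sum_{j=1}^{n(s)}\Norm{\bar y^j(s)}{M}.
\end{equation}
This change of coordinates is linear and invertible, so it preserves admissibility.

\begin{Lemma}\label{lem:complete}
In the coordinates $\bar x^j_t(s)$, $\bar u^j_t(s)$, $s\in\N_S$, $j\in\N_{n(s)}$, the team is a standard system whose cost differs from $\bar J_T$ by a deterministic constant. Its matrices are block diagonal, with the following blocks:
\begin{itemize}
\item one deep block, with state $\db x_t$, action $\db u_t$ and data $(\db A,\db B,\dg\Sigma^w,\db Q,\db R,\mathbf D\db r)$;
\item for each $s$ and each $j>f(s)$, a local block with state $\bar x^j_t(s)$, action $\bar u^j_t(s)$ and data
\[
\big(A(s),\;B(s),\;\Sigma^w(s)/n(s),\;\mu(s)Q(s),\;\mu(s)R(s),\;\mu(s)Q(s)\bar r^j(s)\big).
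\]
\end{itemize}
\end{Lemma}

\begin{proof}
Take the $j$-th weighted average of~\eqref{eq:dyn}. By~\eqref{eq:ortho},
\[
d\bar x^j_t(s)=\big(A_t(s)\bar x^j_t(s)+B_t(s)\bar u^j_t(s)+\bar A^j_t(s)\db x_t+\bar B^j_t(s)\db u_t\big)dt+C_t(s)\,d\bar w^j_t(s),
\]
where the two coupling terms are absent if $j>f(s)$. The processes $\sqrt{n(s)}\,\bar w^j(s)$ are obtained from the $w^i$ by an orthogonal matrix, so together they form a standard $\mathcal F_t$-Brownian motion. This gives the first three entries of each block. By~\eqref{eq:parseval}, the integrand of $\bar J_T$ is
\[
\sum_{s=1}^S\mu(s)\Big(\Norm{\db x_t}{\bar Q_t(s)}+\Norm{\db u_t}{\bar R_t(s)}+\sum_{j=1}^{n(s)}\big(\Norm{\bar x^j_t(s)-\bar r^j_t(s)}{Q_t(s)}+\Norm{\bar u^j_t(s)}{R_t(s)}\big)\Big),
\]
and the terminal cost has the same form without the actions. Expand the squares, drop the terms that contain only references, and separate $j\le f(s)$ from $j>f(s)$. This gives the last three entries.
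\end{proof}

\subsection{Completion of squares}

Consider the backward equations
\begin{equation}\label{eq:ric}
\begin{cases}
-\dot P_t=Q_t+P_tA_t+A_t\tp P_t-P_t\Gamma_tP_t,& P_T=Q_T,\\
-\dot\xi_t=(A_t-\Gamma_tP_t)\tp\xi_t-q_t,&\xi_T=-q_T.
\end{cases}
\end{equation}
The next fact is classical; a short proof is included in the Appendix.

\begin{Proposition}\label{prop:ric}
If $Q_t\succeq0$ and $\Gamma_t\succeq0$ for all $t$, then~\eqref{eq:ric} has a unique solution on $[0,T]$, and $P_t$ is symmetric.
\end{Proposition}

We use two textbook facts \cite[Section~3.5.D]{KS}. If $\gamma$ is progressively measurable and $\int_0^T|\gamma_t|^2dt<\infty$ almost surely, then its stochastic exponential
\[
Z_t(\gamma):=\exp\Big(\int_0^t\gamma_\tau\tp dw_\tau-\frac12\int_0^t|\gamma_\tau|^2d\tau\Big)
\]
is a positive supermartingale. If moreover $\E\exp(\frac12\int_0^T|\gamma_t|^2dt)<\infty$, then it is a martingale (Novikov's criterion).

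\begin{Lemma}\label{lem:square}
Suppose that a standard system has $Q_t\succeq0$, $R_t\succeq\varepsilon\mathbf I$ for some $\varepsilon>0$, and $\Gamma_t:=B_tR_t^{-1}B_t\tp-2\lambda\Sigma_t\succeq0$ for all $t$. Let $(P,\xi)$ solve~\eqref{eq:ric}. Then the feedback
\begin{equation}\label{eq:feedback}
u_t=-R_t^{-1}B_t\tp(P_tx_t+\xi_t)
\end{equation}
minimizes $\E[e^{\lambda J}]$ over all admissible controls. If the minimum is finite, the minimizer is unique up to $dt\otimes d\mathbb P$-null sets.
\end{Lemma}

\begin{proof}
\emph{Step 1: a pathwise identity.} Fix an admissible control. Put $p_t:=P_tx_t+\xi_t$, $\gamma_t:=2\lambda C_t\tp p_t$ and
\[
V_t(x):=\Norm{x}{P_t}+2\xi_t\tp x+\int_t^T\big(\TR(P_\tau\Sigma_\tau)-\Norm{\xi_\tau}{\Gamma_\tau}\big)d\tau .
\]
Equations~\eqref{eq:ric} give $V_T=\ell_T$ and
$(\partial_tV_t)(x_t)=\Norm{p_t}{\Gamma_t}-\ell_t(x_t)-2p_t\tp A_tx_t-\TR(P_t\Sigma_t)$.
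By It\^o's formula and the definition of $\Gamma_t$,
\begin{align*}
d\big(V_t(x_t)\big)+\big(\ell_t(x_t)+\Norm{u_t}{R_t}\big)dt
&=\big(\Norm{u_t}{R_t}+2p_t\tp B_tu_t+\Norm{p_t}{\Gamma_t}\big)dt+2p_t\tp C_t\,dw_t\\
&=\Norm{u_t+R_t^{-1}B_t\tp p_t}{R_t}\,dt+\tfrac1\lambda\big(\gamma_t\tp dw_t-\tfrac12|\gamma_t|^2dt\big).
\end{align*}
Integrating and exponentiating, we obtain
\begin{equation}\label{eq:identity}
e^{\lambda J}=e^{\lambda V_0(x_0)}\,Z_T(\gamma)\,e^{\lambda G},
\qquad
G:=\int_0^T\Norm{u_t+R_t^{-1}B_t\tp p_t}{R_t}\,dt\ge0 .
\end{equation}

\emph{Step 2: if $\E[e^{\lambda J}]<\infty$, then $\E[Z_T(\gamma)\mid\mathcal F_0]=1$.} Let $X:=\sup_t|x_t|$, $W:=\sup_t|\int_0^tC_\tau dw_\tau|$ and $U:=\int_0^T|u_t|^2dt$, all of which are finite almost surely. Below, $K$ is a positive deterministic constant that may change at each occurrence. Gronwall's inequality and the conditions on $Q$ and $R$ give, respectively,
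\[
X^2\le K(|x_0|^2+W^2+U),\qquad \varepsilon U\le J+KX .
\]
Substitute the second bound into the first, and absorb the term linear in $X$ by $KX\le\frac12(X^2+K^2)$. Since $|\gamma_t|\le K(1+X)$, this yields
\begin{equation}\label{eq:bound}
\sup_t|\gamma_t|^2\le K\big(1+|x_0|^2+W^2+J^+\big).
\end{equation}
We have $\E[e^{\lambda J^+}]<\infty$ by hypothesis. Each coordinate of $\int_0^tC_\tau dw_\tau$ is distributed as a Brownian motion run on a bounded deterministic clock, so the reflection principle gives $\E[e^{cW^2}]<\infty$ for some $c>0$. For $k\in\N$, put $\gamma^k:=\mathbf 1(|x_0|\le k)\gamma$. By~\eqref{eq:bound} and the Cauchy--Schwarz inequality,
\[
\E\exp\big(\delta\sup_t|\gamma^k_t|^2\big)<\infty,\qquad\delta:=\min(c,\lambda)/(2K).
\]
Novikov's criterion therefore applies to the restriction of $\gamma^k$ to any interval $[a,b]\subseteq[0,T]$ of length at most $2\delta$, and it gives $\E[Z_b(\gamma^k)\mid\mathcal F_a]=Z_a(\gamma^k)$. Chaining finitely many such intervals, as in \cite[Corollary~3.5.14]{KS}, we get $\E[Z_T(\gamma^k)\mid\mathcal F_0]=1$. On the event $\{|x_0|\le k\}\in\mathcal F_0$ we have $Z_T(\gamma^k)=Z_T(\gamma)$. Since $k$ is arbitrary, the claim follows.

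\emph{Step 3: comparison.} Every admissible control satisfies
\begin{equation}\label{eq:lower}
\E[e^{\lambda J}]\ge\E[e^{\lambda V_0(x_0)}].
\end{equation}
This is trivial if the left side is infinite, and otherwise it follows from~\eqref{eq:identity} and Step~2. The feedback~\eqref{eq:feedback} is admissible, because its closed loop is an affine equation with bounded coefficients and a square-integrable initial state. It has $G=0$, so~\eqref{eq:identity} and the supermartingale bound $\E[Z_T(\gamma)\mid\mathcal F_0]\le1$ give the reverse of~\eqref{eq:lower}. Hence it is optimal. If the minimum is finite, equality in~\eqref{eq:lower} forces $G=0$ almost surely, because $Z_T(\gamma)>0$. Any minimizer then obeys~\eqref{eq:feedback}, whose closed loop has a unique solution.
\end{proof}

\subsection{Solution of Problem~\ref{prob}}

The deep Riccati equation of~\cite{AA} is
\begin{equation}\label{eq:DRE}
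\begin{cases}
-\dot P_t(s)=Q_t(s)+P_t(s)A_t(s)+A_t(s)\tp P_t(s)-P_t(s)\Gamma_t(s)P_t(s),&P_T(s)=Q_T(s),\\
-\dot{\db P}_t=\db Q_t+\db P_t\db A_t+\db A_t\tp\db P_t-\db P_t\dg\Gamma_t\db P_t,&\db P_T=\db Q_T.
\end{cases}
\end{equation}
Its dimensions do not depend on the numbers $n(s)$. The tracking terms, for agent $i$ of sub-population $s$ and for the whole population, are defined by
\begin{equation}\label{eq:track}
\begin{cases}
-\dot\xi^i_t=\big(A_t(s)-\Gamma_t(s)P_t(s)\big)\tp\xi^i_t-Q_t(s)\Delta r^i_t,&\xi^i_T=-Q_T(s)\Delta r^i_T,\\
-\dot{\boldsymbol\xi}_t=\big(\db A_t-\dg\Gamma_t\db P_t\big)\tp\boldsymbol\xi_t-\mathbf D_t\db r_t,&\boldsymbol\xi_T=-\mathbf D_T\db r_T.
\end{cases}
\end{equation}
The two terminal conditions in~\eqref{eq:track} are printed in~\cite{AA} without their minus signs; see Section~\ref{sec:example}. The gains and offsets are
\begin{align*}
\theta_t(s)&:=-R_t(s)^{-1}B_t(s)\tp P_t(s),&\rho^i_t&:=-R_t(s)^{-1}B_t(s)\tp\xi^i_t,\\
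\dg\theta_t&:=-\db R_t^{-1}\db B_t\tp\db P_t,&\boldsymbol\rho_t&:=-\db R_t^{-1}\db B_t\tp\boldsymbol\xi_t .
\end{align*}
Let $\dg\theta^j_t(s)$ and $\boldsymbol\rho^j_t(s)$ be the block rows of $\dg\theta_t$ and $\boldsymbol\rho_t$ with index $(s,j)$.

\begin{Theorem}[cf.\ {\cite[Theorem~1]{AA}}]\label{thm}
In the model of Section~\ref{sec:problem}, suppose that Assumption~\ref{ass} is satisfied. Then~\eqref{eq:DRE} and~\eqref{eq:track} have unique solutions on $[0,T]$, and the DSS strategy
\begin{equation}\label{eq:opt}
u^{i,*}_t=\theta_t(s)\Big(x^i_t-\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\bar x^j_t(s)\Big)+\rho^i_t+\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\big(\dg\theta^j_t(s)\db x_t+\boldsymbol\rho^j_t(s)\big),
\end{equation}
$i\in\N_{n(s)}$, $s\in\N_S$, minimizes $\tilde J_T$ over all admissible controls. In particular, it solves Problem~\ref{prob}. If the minimum is finite, the optimal control is unique up to $dt\otimes d\mathbb P$-null sets.
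\end{Theorem}

\begin{proof}
Proposition~\ref{prop:ric} gives the first assertion. The standard system of Lemma~\ref{lem:complete} satisfies the hypotheses of Lemma~\ref{lem:square} by Assumption~\ref{ass}, since the blocks of its matrix $\Gamma_t$ are $\dg\Gamma_t$ and $\Gamma_t(s)/\mu(s)$. It remains to identify the feedback~\eqref{eq:feedback} with~\eqref{eq:opt}.

The data are block diagonal, so~\eqref{eq:ric} can be solved one block at a time. On the deep block, the solution is $(\db P,\boldsymbol\xi)$. For the local blocks, take the $j$-th weighted average of the first line of~\eqref{eq:track}. By~\eqref{eq:ortho} and~\eqref{eq:parseval}, this replaces $\xi^i$ by $\bar\xi^j(s)$ and $\Delta r^i$ by $\mathbf 1(j>f(s))\,\bar r^j(s)$. For $j\le f(s)$ we get $\bar\xi^j(s)=0$, and therefore $\Delta\rho^i=\rho^i$. For $j>f(s)$, multiplication by $\mu(s)$ shows that $(\mu(s)P(s),\mu(s)\bar\xi^j(s))$ solves~\eqref{eq:ric} on the local block $(s,j)$. The factor $\mu(s)$ cancels in~\eqref{eq:feedback}, which becomes
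\begin{equation}\label{eq:blocks}
\db u_t=\dg\theta_t\db x_t+\boldsymbol\rho_t,
\qquad
\bar u^j_t(s)=\theta_t(s)\bar x^j_t(s)+\bar\rho^j_t(s)\quad\text{for } j>f(s).
\end{equation}
Multiply the second equation by $\alpha^{i,j}(s)$ and sum over $j>f(s)$. By~\eqref{eq:parseval}, the result is $\Delta u^i_t=\theta_t(s)\Delta x^i_t+\rho^i_t$. Adding $\sum_{j\le f(s)}\alpha^{i,j}(s)\bar u^j_t(s)$, which is given by the first equation, yields~\eqref{eq:opt}.
\end{proof}

\begin{Remark}
The artificial features do not appear in~\eqref{eq:opt}, so the agents never compute or exchange them. By~\eqref{eq:blocks}, the optimal deep state solves a closed equation driven by $\db w$. It then follows from~\eqref{eq:dyn} that $u^{i,*}$ is adapted to the filtration generated by $x^i_0$, $\db x_0$, $w^i$ and $\db w$, as~\cite{AA} requires of a DSS strategy.
\end{Remark}

\section{A Scalar Tracking Example}\label{sec:example}

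Take one scalar agent, with $S=n(1)=f(1)=1$, $\alpha^{1,1}(1)=\mu(1)=1$, no coupling matrices and a deterministic initial state. Let $A=0$, $B=C=Q=r=1$ and $R=\lambda=\frac12$. Both matrices in Assumption~\ref{ass}(b) equal $1$, so the strict assumption of~\cite{AA} holds. Here $\Delta x^1=\Delta r^1=0$, $\db P\equiv1$ and $\boldsymbol\xi\equiv-1$, and Theorem~\ref{thm} gives $u^*_t=-2(x_t-1)$.

The opposite terminal condition $\boldsymbol\xi_T=1$ leads to $\boldsymbol\xi_t=-1+2e^{t-T}$ and to the feedback $u_t=-2(x_t-1)-4e^{t-T}$. For this feedback, the quantity $G$ in~\eqref{eq:identity} is the constant
\[
G=\int_0^T8e^{2(t-T)}dt=4(1-e^{-2T})>0 .
\]
Its cost is finite by~\eqref{eq:identity} and the supermartingale bound. Step~2 of Lemma~\ref{lem:square} then shows that $\tilde J_T$ exceeds the optimum by exactly $G$. The sign correction in~\eqref{eq:track} is therefore necessary. It has no effect when the terminal references are zero.

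\section{Conclusions}\label{sec:conclusion}

We have re-proved the optimality of the deep-state sharing strategy of~\cite{AA} on a finite horizon, under Assumption~\ref{ass}. Once the features are completed to a basis, the team is a block diagonal system with independent noises, and the deep Riccati equation lists the distinct blocks of an ordinary risk-sensitive Riccati equation, up to the factors $\mu(s)$. Optimality among all admissible controls follows from the identity~\eqref{eq:identity} and the estimate~\eqref{eq:bound}. Since that identity also expresses the cost of a sub-optimal strategy, it may be useful in future work on partial deep-state sharing.

\appendices
\section{Proof of Proposition~\ref{prop:ric}}

The equation for $P$ is locally Lipschitz in $P$, uniformly in $t$, so it has a unique maximal solution backward from $T$. The transpose is also a solution, so $P$ is symmetric. If $-\dot P=H+PF+F\tp P$ and $\Phi$ is the transition matrix of $F$, then variation of constants gives
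\[
P_t=\Phi(T,t)\tp Q_T\Phi(T,t)+\int_t^T\Phi(\tau,t)\tp H_\tau\Phi(\tau,t)\,d\tau .
\]
The choice $F=A-\frac12\Gamma P$, $H=Q$ shows that $P_t\succeq0$. The choice $F=A$, $H=Q-P\Gamma P\preceq Q$ shows that $P_t\preceq K\mathbf I$, where $K$ depends only on $A$, $Q$ and $T$. Hence $P$ cannot blow up, and it exists on $[0,T]$. The equation for $\xi$ is then linear with bounded coefficients, so it too has a unique solution on $[0,T]$. \hfill$\square$

\end{document}
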